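# Sharp continuity estimates for abstract maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burachik and Rubinov showed that, when $L$ is the set of concave parabolas on an interval, an $L$-maximal monotone operator can be point-to-set and yet Lipschitz continuous. We determine how far this example extends to open convex sets in $\mathbb R^n$, $n\ge2$. Our sets $L$ consist of concave quadratics with Hessians in a given cone, possibly perturbed by a compact family of smooth functions. We consider $L$-maximal monotone operators $T$ for which all elements of $Tx$ have the same gradient $p(x)$ at $x$, with global bounds on the derivatives of $p$. Suppose first that the cone contains no nonzero singular matrix. If $Dp$ is uniformly continuous, then $T$ is continuous outside countably many Lipschitz hypersurfaces. If $L$ is unperturbed, $T$ is continuous and $Dp$ has Hölder order $\alpha\in(0,2]$, then $T$ is Hölder continuous with exponent $2\alpha/(2+\alpha)$, and this exponent is sharp. A perturbation that violates a condition of Dupin type lowers the sharp exponent for smooth $p$ from $1$ to $2/3$. If instead an unperturbed cone contains a nonzero singular matrix, we construct operators on $\mathbb R^n$ with smooth $p$ that are discontinuous almost everywhere, and continuous ones that violate any prescribed modulus.

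*2020 Mathematics Subject Classification.* 47H05; 52A01; 49J53.

*Key words and phrases.* Abstract convexity, abstract monotonicity, inner semicontinuity, Hölder continuity of set valued mappings.

## 1. Introduction

A classical maximal monotone operator is inner semicontinuous at an interior point of its domain only if its value there is a singleton. Burachik and Rubinov [1] discovered that this restriction disappears when linear functions are replaced by a more general set $L$. Their Example 3.6 takes for $L$ the concave parabolas on $[-1,1]$. It exhibits an $L$-maximal monotone operator whose values on $(-1,1)$ are half-lines that move in a Lipschitz way.

Part of the classical fact survives. If $T$ is inner semicontinuous, all functions in $Tx$ have the same gradient $p(x)$ at $x$. We call $p$ the *slope field* of $T$. In the classical setting $T$ is its own slope field, and in the example of [1] the slope field is zero. This suggests a question: how much of the regularity of $p$ does maximality pass on to the whole operator?

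Our first aim is to extend the example to every operator with a regular slope field. We work on open convex subsets of $\mathbb R^n$, with the classes $L$ and the global bounds on $p$ specified in Section 2. Call $L$ *elliptic* if the cone of its quadratic parts has no nonzero singular element. For such $L$ and uniformly continuous $Dp$, we identify the points where $T$ is inner semicontinuous. The remaining points lie on countably many Lipschitz hypersurfaces. If there are no such points and $p\in C^{1,\alpha}$ with $0<\alpha\le1$, then $T$ is Hölder continuous with exponent
$$\beta=\frac{2\alpha}{2+\alpha}.$$
For elliptic quadratic classes the same formula holds when $p\in C^{2,\alpha-1}$ with $1<\alpha\le2$. In particular, a $C^{2,1}$ slope field gives Lipschitz continuity.

Our second aim is to show that, for $n\ge2$, these results cannot be improved.

- The exponent $\beta$ is optimal for every elliptic class, including the functions $\langle b,x\rangle-a|x|^2$, $a\ge0$, that generalize the parabolas of [1]. The exceptional set can contain any given Lipschitz hypersurface.
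- Enlarge that class by the terms $t\psi$, $|t|\le1$. Assume that the domain is bounded, $\psi$ is smooth near its closure, and $D^2\psi$ has a constant number of distinct eigenvalues there. Then the optimal exponent for smooth slope fields is either $1$ or $2/3$. It is $1$ exactly when the third derivative of $\psi$ vanishes along every eigenvector of $D^2\psi$.
- For a quadratic class on $\mathbb R^n$ that is not elliptic, both positive results fail, even for smooth slope fields.

Abstract monotonicity goes back to Levin [6]. The later works [3, 8] treat maximality and representation, and we know of none that estimates the continuity of these operators beyond the example in [1]. The closest quantitative results are those of Itoh and Tanaka [5] and of Li and Nirenberg [7] on the Lipschitz continuity of the distance to the cut locus. In [7] the threshold is a $C^{2,1}$ boundary. The counterpart of that problem here is the abstract subdifferential of a $C^{2,1}$ function, whose slope field is $C^{1,1}$ (Remark 3.1). General maximal monotone operators turn out to need one more derivative. Our covering by hypersurfaces is an analogue of Zajíček's theorem [10] on the points where a classical monotone operator is multivalued, and it uses his cone argument. One step in Section 5 adapts the averaging used by Dress [4] for tight spans.

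Section 2 reduces monotonicity to a matrix inequality. Section 3 contains the positive results and Section 4 the matching lower bounds. Section 5 deals with the quadratic classes that are not elliptic.

## 2. Basic notation and definitions

Throughout, $Z\subset\mathbb R^n$ is nonempty, open and convex. For a symmetric matrix $M$ we write $M[k]:=\langle Mk,k\rangle$, and $\|M\|$ is its operator norm. Put $q(x):=|x|^2/2$. We fix data satisfying the following assumptions.

$(A_1)$ $\mathcal K$ is a closed convex cone of positive semidefinite symmetric matrices, and $I\in\mathcal K$.

$(A_2)$ $\Psi$ is a nonempty compact convex subset of a finite dimensional space of $C^\infty$ functions on $Z$ whose derivatives of each order $\ge2$ are bounded.

Our set of abstract linear functions is
$$L:=\{\langle b,\cdot\rangle-\tfrac12A[\cdot]+\psi:\ b\in\mathbb R^n,\ A\in\mathcal K,\ \psi\in\Psi\}.$$
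Functions that differ by a constant are identified, and the span of $L$ carries any norm. We call $L$ *quadratic* if $\Psi=\{0\}$, and *elliptic* if every nonzero matrix in $\mathcal K$ is positive definite. The assumptions are preserved by isometric changes of coordinates.

Let $U$ be $L$ modulo affine functions, with $\|u\|:=\sup_Z\|D^2u\|$. It is closed and convex, and $u-\tau q\in U$ whenever $u\in U$ and $\tau\ge0$. There are constants $c_0$ and $\kappa\ge0$ such that, on $Z$,
$$\|D^3u\|,\ \|D^4u\|\le c_0,\qquad D^2u\le(c_0-\kappa\|u\|)I\qquad(u\in U).\tag{2.1}$$
If $L$ is elliptic we can take $\kappa>0$, by compactness of $\{A\in\mathcal K:\|A\|=1\}$.

An operator $T:Z\rightrightarrows L$ is *$L$-monotone* if
$$l(x)+l'(x')-l(x')-l'(x)\ge0\tag{2.2}$$
whenever $l\in Tx$ and $l'\in Tx'$. It is *$L$-maximal monotone* if it has no proper $L$-monotone extension. It is *inner semicontinuous at $x$* if $\operatorname{dist}(l,Ty)\to0$ as $y\to x$, for each $l\in Tx$. Maximal operators have closed graph, so we call them *continuous* when they are inner semicontinuous at every point.

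A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. We say that $T$ is *$\omega$-continuous* if, for each compact $Z_0\subset Z$ and each $R>0$, there is $c$ such that
$$\operatorname{dist}(l,Ty)\le c\,\omega(|x-y|)\qquad(x,y\in Z_0,\ l\in Tx,\ \|l\|\le R).$$
The choices $\omega(t)=t^\beta$ and $\omega(t)=t$ define *$\beta$-Hölder* and *Lipschitz* continuity.

We say that $T$ has *slope field* $p:Z\to\mathbb R^n$ if, for every $x\in Z$, the set $Tx$ is nonempty and $\nabla l(x)=p(x)$ for all $l\in Tx$.

**Lemma 2.1.** *Let $m\in Tx$ satisfy $\operatorname{dist}(m,Ty)\to0$ as $y\to x$. If $(x,l)$ satisfies (2.2) with every element of the graph of $T$, then $\nabla l(x)=\nabla m(x)$.*

*Proof.* Fix a vector $e$ and choose $m_t\in T(x+te)$ with $m_t\to m$ as $t\downarrow0$. Apply (2.2) to $(x,l)$ and $(x+te,m_t)$, divide by $t$, and pass to the limit. This gives $\langle\nabla m(x)-\nabla l(x),e\rangle\ge0$, and $e$ is arbitrary. □

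Thus an $L$-monotone operator with domain $Z$ has a slope field if it is inner semicontinuous, or if it has a continuous selection.

For $0\le\alpha\le2$, let $\mathcal R_\alpha$ be the set of $C^1$ fields $p$ with bounded $Dp$ such that

- $Dp$ is uniformly continuous, if $\alpha=0$;
- $Dp$ is $\alpha$-Hölder on $Z$, if $0<\alpha\le1$;
- $D^2p$ is bounded and $(\alpha-1)$-Hölder on $Z$, if $1<\alpha\le2$.

We call $p$ *smooth* if it is $C^\infty$ and its derivatives of each order $\ge1$ are bounded. The letter $c$ denotes constants that depend only on the fixed data, including $p$.

Fix $p\in\mathcal R_0$ and let $S$ be the symmetric part of $Dp$. A pair $(x,u)\in Z\times U$ determines a unique $l\in L$ in the class $u$ with $\nabla l(x)=p(x)$. For two such pairs put $k:=x'-x$. By Taylor's formula, the left side of (2.2) equals $N[k]$, where
$$N=N(x,u;x',u'):=\int_0^1\big(S-(1-t)D^2u-tD^2u'\big)(x+tk)\,dt.\tag{2.3}$$
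The two pairs are *related* if $N[k]\ge0$. A set $\Gamma\subset Z\times U$ is *monotone* if any two of its pairs are related, and we write $\Gamma(x)$ for its sections. Define
$$B(x,u):=S(x)-D^2u(x),$$
and call $(x,u)$ *admissible* if $B(x,u)\ge0$.

The matrix $N$ is continuous in all its arguments and affine in $(u,u')$. Replacing $u$ by $u-\tau q$ adds $\frac\tau2I$ to it. Moreover,
$$N(x,u;x,u')=\tfrac12\big(B(x,u)+B(x,u')\big),\qquad N\ge\Big(\frac\kappa2(\|u\|+\|u'\|)-c\Big)I.\tag{2.4}$$

Fix $\psi_0\in\Psi$. By (2.1), if $u_*$ is $\psi_0$ minus a sufficiently large multiple of $q$, then for every $x$ we have $B(x,u_*)\ge I$, and $(x,u_*)$ is related to every pair.

**Lemma 2.2.** *The $L$-maximal monotone operators with slope field $p$ correspond exactly to the maximal monotone subsets of $Z\times U$.*

*Proof.* Such an operator clearly gives a maximal monotone set. Conversely, a maximal monotone set contains $Z\times\{u_*\}$, so the operator it defines has a continuous selection. By Lemma 2.1, every $L$-monotone extension of this operator has slope field $p$, and so coincides with it. □

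We use this correspondence from now on. Since $p$ is Lipschitz, inner semicontinuity and Hölder continuity of $T$ are equivalent to the same properties of $x\mapsto\Gamma(x)$. Also, $\omega$-continuity of $T$ implies that of $\Gamma$. A maximal $\Gamma$ is closed, and $u\in\Gamma(x)$ implies $u-\tau q\in\Gamma(x)$ for all $\tau\ge0$. In particular, our operators are nowhere point-to-point.

**Example 2.1.** On the interior of its domain, the operator of [1, Example 3.6] corresponds to $Z=(-1,1)$, $\mathcal K=\mathbb R_+$, $\Psi=\{0\}$, $p=0$ and $\Gamma=Z\times U$.

**Lemma 2.3.** *Let $\Gamma$ be monotone.*

(a) *If $\Gamma$ is inner semicontinuous at $x$, then every pair $(x,u)\in\Gamma$ is admissible.*

(b) *If $\Gamma$ is maximal among monotone sets of admissible pairs and is inner semicontinuous everywhere, then it is maximal monotone.*

*Proof.* Suppose that $\Gamma$ is inner semicontinuous at $x$, that $(x,v)\in\Gamma$, and that $(x,u)$ is related to all of $\Gamma$. Approximate $v$ by elements of $\Gamma(x+s\xi)$ and let $s\downarrow0$. By (2.4),
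$$\big(B(x,u)+B(x,v)\big)[\xi]\ge0\qquad\text{for all }\xi.\tag{2.5}$$
The choice $u=v$ proves (a).

For (b), suppose that $(x,u)$ is related to all of $\Gamma$ but is not admissible. Choose $t\in(0,1)$ such that, for $v:=(1-t)u_*+tu$, the least eigenvalue of $B(x,v)$ is zero. Let $\xi$ be a corresponding unit eigenvector. Then $B(x,u)[\xi]<0$, because $B(x,u_*)\ge I$. The pair $(x,v)$ is admissible and related to all of $\Gamma$, so it belongs to $\Gamma$. This contradicts (2.5). Hence every pair related to all of $\Gamma$ is admissible, and so lies in $\Gamma$. □

## 3. Elliptic classes

In this section $L$ is elliptic.

### 3.1. Points of inner semicontinuity

**Theorem 3.1.** *Let $T$ be $L$-maximal monotone with slope field $p\in\mathcal R_0$, and let $\Gamma$ be the corresponding set. Then $T$ is inner semicontinuous at $x$ if and only if all pairs $(x,u)\in\Gamma$ are admissible. The points where this fails are covered by countably many Lipschitz hypersurfaces.*

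*Proof.* Necessity is Lemma 2.3(a). Assume that all pairs of $\Gamma$ over $x$ are admissible, and fix $u\in\Gamma(x)$ and $\tau>0$. We show that $u-\tau q\in\Gamma(y)$ for all $y$ near $x$.

If not, maximality gives $y_j\to x$ and $(x_j',u_j')\in\Gamma$, with $x_j'\ne y_j$, such that
$$N_j[e_j]<-\frac\tau2,\qquad\text{where }N_j:=N(y_j,u;x_j',u_j'),\quad e_j:=\frac{x_j'-y_j}{|x_j'-y_j|}.$$
By (2.4) the sequence $u_j'$ is bounded, and we may assume that $u_j'\to u'$. After passing to a subsequence there are two cases.

If $x_j'\to x$, then $u'\in\Gamma(x)$ and $N_j\to\frac12(B(x,u)+B(x,u'))\ge0$, a contradiction.

If $x_j'$ stays away from $x$, let $\bar e_j$ be the unit vector in the direction of $x_j'-x$. Then $e_j-\bar e_j\to0$. Also $N_j-N(x,u;x_j',u_j')\to0$, by (2.1) and the uniform continuity of $S$. The matrices are bounded and $N(x,u;x_j',u_j')[\bar e_j]\ge0$, so we again have a contradiction.

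Now let $(x_0,u_0)\in\Gamma$ satisfy $B(x_0,u_0)[\xi]<0$ for some $\xi$. By continuity, there are a neighborhood $V$ of $(x_0,u_0)$ and an open double cone about $\xi$ with the following property: $N[k]<0$ for any two pairs in $V$ and any $k$ in the cone. Hence the projection of $\Gamma\cap V$ to $Z$ has no secant in that cone. It therefore lies in the graph of a Lipschitz function on $\xi^\perp$. Countably many such sets $V$ cover all the pairs of $\Gamma$ that are not admissible. □

The description of the exceptional set is sharp, even for smooth slope fields.

**Example 3.1.** Let $\Sigma$ be the graph $x_1=\varphi(x_2,\dots,x_n)$ of an $M$-Lipschitz function. Put
$$p:=\nabla\psi_0-x_1e_1,\qquad u:=\psi_0-aq,\qquad a:=\frac{M^2}{1+M^2}.$$
For two pairs with this $u$, both $N$ and $B$ equal $aI-e_1\otimes e_1$. Every secant $k$ of $\Sigma$ satisfies $k_1^2\le a|k|^2$, so $(\Sigma\cap Z)\times\{u\}$ is monotone. None of its pairs is admissible, since $a<1$. Thus every maximal monotone extension fails to be inner semicontinuous at every point of $\Sigma\cap Z$.

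### 3.2. Hölder continuity

To go beyond the exponent $2/3$ we need the following condition.

$(D)$ There is a constant $K$ such that, for all $\chi\in U-U$, $x\in Z$ and $|e|=1$,
$$\big|D^3\chi(x)[e,e,e]\big|\le K\,\big|D^2\chi(x)e-D^2\chi(x)[e]\,e\big|.$$

Every quadratic class satisfies $(D)$. In Lemma 3.1 and Proposition 3.1 we assume that $p\in\mathcal R_\alpha$ with $0<\alpha\le2$, and that $(D)$ holds if $\alpha>1$. We put
$$\sigma:=\min\{\alpha,1\},\qquad\beta:=\frac{2\alpha}{2+\alpha}\le\sigma.$$

**Lemma 3.1.** *Let $(x,u)$ and $(x',u')$ be admissible, and write $x'-x=re$ with $r>0$ and $|e|=1$. If $N[e]\le0$, then*
$$\|N\|\le c,\qquad|N[e]|\le cr^\alpha,\qquad|Ne|\le cr^{\alpha/2}.$$

*Proof.* By (2.4), $\|u\|+\|u'\|\le c$. This proves the first estimate, and the other two when $r\ge1$. Let $r<1$, and put
$$B:=B(x,u),\qquad B':=B(x',u'),\qquad P:=\tfrac12(B+B'),\qquad E:=N-P.$$
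The matrices $B,B',P$ are bounded and positive semidefinite, so
$$|Be|+|B'e|+|Pe|\le c\sqrt{P[e]}.\tag{3.1}$$
The mean of $S$ over $[x,x']$ differs from $\frac12(S(x)+S(x'))$ by $O(r^\alpha)$. Expanding $D^2u$ about $x$ and $D^2u'$ about $x'$ in (2.3), we obtain
$$E=-\frac r6\,D^3(u-u')(x)[e,\cdot,\cdot]+O(r^\alpha).\tag{3.2}$$
In particular, $\|E\|\le cr^\sigma\le cr^{\alpha/2}$.

We claim that
$$|E[e]|\le\tfrac12P[e]+cr^\alpha.\tag{3.3}$$
This is clear if $\alpha\le1$. If $\alpha>1$, then $D^2(u-u')(x)=B'-B+O(r)$. By $(D)$ and (3.1),
$$|D^3(u-u')(x)[e,e,e]|\le c\big(\sqrt{P[e]}+r\big).$$
Hence $|E[e]|\le cr\sqrt{P[e]}+cr^\alpha$, which implies (3.3).

Now $0\ge N[e]\ge\frac12P[e]-cr^\alpha$. It follows that $|N[e]|\le cr^\alpha$ and $P[e]\le cr^\alpha$. Finally, $|Ne|\le|Pe|+\|E\|\le cr^{\alpha/2}$ by (3.1). □

**Proposition 3.1.** *There is a constant $C$ with the following property. Let $(x,u)$ and $(x',u')$ be admissible and related, and let $y\in Z$ with $\delta:=|x-y|\le1$. Then $(y,u-C\delta^\beta q)$ is admissible and related to $(x',u')$.*

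*Proof.* We may assume that $\delta>0$ and, for the second assertion, that $x'\ne y$. For a suitable constant $c_1$, the pair $(y,v)$ with $v:=u-c_1\delta^\sigma q$ is admissible. Write $x'-y=re$ with $|e|=1$, and put $N:=N(y,v;x',u')$. It suffices to prove that
$$N[e]\ge-c\delta^\beta,\tag{3.4}$$
since subtracting $2c\delta^\beta q$ from $v$ then makes the pairs related.

We may assume that $N[e]<0$, so Lemma 3.1 applies. If $r\le\delta^{2/(2+\alpha)}$, its second estimate gives (3.4).

Otherwise $r>\delta$, so $x'\ne x$. The unit vector $\bar e$ in the direction of $x'-x$ satisfies $|\bar e-e|\le2\delta/r$. By (2.1) and (2.3), $\|N-N(x,u;x',u')\|\le c\delta^\sigma$. Since the original pairs are related,
$$-c\delta^\sigma\le N[\bar e]\le N[e]+2|Ne|\,|\bar e-e|+\|N\|\,|\bar e-e|^2\le N[e]+c\,\delta r^{\alpha/2-1}+c\,\delta^2r^{-2}.$$
As $\alpha\le2$ and $r>\delta^{2/(2+\alpha)}$, each of the last two terms is at most $c\delta^\beta$. This proves (3.4). □

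**Theorem 3.2.** *Let $L$ be elliptic, and let $T$ be a continuous $L$-maximal monotone operator with slope field $p\in\mathcal R_\alpha$, where $0<\alpha\le2$. If $\alpha>1$, assume $(D)$. Then $T$ is Hölder continuous with exponent $\beta=2\alpha/(2+\alpha)$. More precisely,*
$$\Gamma(x)-C|x-y|^\beta q\subset\Gamma(y)\qquad(x,y\in Z,\ |x-y|\le1).\tag{3.5}$$

*Proof.* All pairs of $\Gamma$ are admissible by Lemma 2.3(a). Proposition 3.1 and maximality give (3.5). □

Operators to which the theorem applies are abundant.

**Corollary 3.1.** *Let $p\in\mathcal R_\alpha$ with $\alpha>0$. Every monotone set of admissible pairs extends to a continuous $L$-maximal monotone operator with slope field $p$.*

*Proof.* By Zorn's lemma, extend the given set to a set $\Gamma$ that is maximal among monotone sets of admissible pairs. Proposition 3.1, with $\min\{\alpha,1\}$ in place of $\alpha$, shows that $\Gamma$ is inner semicontinuous. Apply Lemma 2.3(b). □

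**Remark 3.1.** The loss from $\sigma$ to $\beta$ comes from the change of direction $\bar e-e$. It is absent in two situations.

If $n=1$, then $N[e]=N[\bar e]$, and the same proof gives the exponent $\sigma$ without $(D)$. When $x'=x$, one uses (2.4) instead.

If $Z=\mathbb R^n$ and $p=\nabla f$, then the abstract subdifferential $\partial_Lf(x)$ corresponds to those $u$ for which
$$\int_0^1(1-t)\,D^2(f-u)(x+tk)[k]\,dt\ge0\qquad\text{for all }k.$$
Replacing $x$ by a nearby point $y$ changes the integral by at most $c|x-y|^\sigma|k|^2$. So $\partial_Lf$ is $\sigma$-Hölder continuous, whether or not $L$ is elliptic.

## 4. Lower bounds

In this section $L$ is elliptic and $n\ge2$. We choose coordinates with $0\in Z$ and put $\Pi:=I-e_1\otimes e_1$.

Both lower bounds come from one configuration. It consists of two pairs at distance about $r$ that are related only because the segment joining them is tilted by an angle of order $r^{\alpha/2}$.

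**Lemma 4.1.** *Let $p\in\mathcal R_\alpha$ with $0<\alpha\le2$, and put $\beta:=2\alpha/(2+\alpha)$. Let $W\subset U$ be bounded and let $c_1>0$ satisfy*
$$\big\|N(x,u;x',u')-\tfrac12\big(B(x,u)+B(x',u')\big)\big\|\le c_1|x-x'|^\alpha\tag{4.1}$$
*for all $x,x'\in Z$ and $u,u'\in W$. Put*
$$x_r':=re_1+re_2,\qquad y_r:=-re_1+re_2,\qquad x_r:=y_r+10\sqrt{c_1}\,r^{1+\alpha/2}e_2.$$
*Suppose that there is $c_2>0$ such that, for all small $r>0$, some $u_r,u_r'\in W$ satisfy*
$$B(x_r,u_r)\ge\tfrac12\Pi,\qquad B(x_r',u_r')\ge\tfrac12\Pi,\qquad N(y_r,u_r;x_r',u_r')[e_1]\le-c_2r^\alpha.\tag{4.2}$$
*Then there is a continuous $L$-maximal monotone operator with slope field $p$ that is not $\omega$-continuous for any modulus with $\omega(t)=o(t^\beta)$ as $t\downarrow0$.*

*Proof.* Consider the admissible pairs $(x_r,u_r)$ and $(x_r',u_r')$ for $r=4^{-j}$, $j\ge j_0$. Take $j_0$ so large that $|x_r-y_r|\le r$ for all these $r$.

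Take two of these pairs. Let $r$ be the larger of their parameters, and let $e$ be the unit vector joining their base points. The base points are at distance at most $3r$, so (4.1) and (4.2) give
$$N[e]\ge\tfrac12|\Pi e|^2-9c_1r^\alpha.$$
If the parameters are equal, then
$$|\Pi e|^2\ge\frac{100c_1r^{2+\alpha}}{5r^2}=20c_1r^\alpha.$$
If they differ, the second coordinates differ by at least $r/2$, so $|\Pi e|^2\ge1/36$. For large $j_0$ we get $N[e]\ge0$ in both cases.

By Corollary 3.1, these pairs lie in a continuous maximal monotone set $\Gamma$. Every $v\in\Gamma(y_r)$ satisfies $N(y_r,v;x_r',u_r')[e_1]\ge0$. Replacing $v$ by $u_r$ changes this number by at most $\frac12\|v-u_r\|$. By (4.2),
$$\operatorname{dist}(u_r,\Gamma(y_r))\ge2c_2r^\alpha.$$
The right side is a fixed positive multiple of $|x_r-y_r|^\beta$. The elements $u_r\in\Gamma(x_r)$ are bounded and $x_r,y_r\to0$, so the conclusion follows. □

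**Theorem 4.1.** *Let $L$ be elliptic, $n\ge2$ and $0<\alpha\le2$. There is a continuous $L$-maximal monotone operator with slope field in $\mathcal R_\alpha$ that is not $\omega$-continuous for any modulus $\omega(t)=o(t^{2\alpha/(2+\alpha)})$.*

*Proof.* Let $\lambda(s):=1-\zeta(s)|s|^\alpha$, where $\zeta$ is a smooth compactly supported function equal to $1$ near $0$. Put
$$p(x):=\nabla\psi_0(x)-\Big(\int_0^{x_1}\lambda\Big)e_1,\qquad W:=\{\psi_0-aq:0\le a\le1\}.$$
Then $p\in\mathcal R_\alpha$. For $u=\psi_0-aq$ and $u'=\psi_0-a'q$ we have
$$B(x,u)=aI-\lambda(x_1)\,e_1\otimes e_1,\qquad N=\tfrac12(a+a')I-\bar\lambda\,e_1\otimes e_1,$$
where $\bar\lambda$ is the mean of $\lambda$ between $x_1$ and $x_1'$. The error bound for the trapezoidal rule gives (4.1).

Take $u_r=u_r':=\psi_0-(1-r^\alpha)q$. For small $r$, both matrices $B$ in (4.2) equal $(1-r^\alpha)\Pi$, and
$$N(y_r,u_r;x_r',u_r')[e_1]=(1-r^\alpha)-\Big(1-\frac{r^\alpha}{1+\alpha}\Big)=-\frac{\alpha}{1+\alpha}\,r^\alpha.$$
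Lemma 4.1 applies. □

In particular, for the direct analogue in $\mathbb R^n$ of the class used in [1], a $C^{1,1}$ slope field guarantees only the exponent $2/3$. No $\alpha<2$ guarantees Lipschitz continuity.

The next result shows that the loss can come from $L$ itself, however smooth the slope field is.

**Theorem 4.2.** *Let $L$ be elliptic and $n\ge2$. Suppose that there are $\chi\in U-U$, $z\in Z$ and an eigenvector $e$ of $D^2\chi(z)$ such that $D^3\chi(z)[e,e,e]\ne0$. Then there is a continuous $L$-maximal monotone operator with smooth slope field that is not $\omega$-continuous for any modulus $\omega(t)=o(t^{2/3})$.*

*Proof.* Choose coordinates so that $z=0$, $e$ is parallel to $e_1$, and $\partial_{111}\chi(0)>0$. Write $\chi=u_0-u_1$ with $u_0,u_1\in U$, and fix a representative of $u_1$. Put
$$\Lambda:=\|\chi\|+1,\qquad\mu:=2\|\chi\|+1,$$
$$p(x):=\nabla u_1(x)-\Lambda x+\mu\Pi x,\qquad W:=\{u_i-aq:\ i=0,1,\ 0\le a\le2\Lambda\}.$$
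The field $p$ is smooth. By (2.1), the bound (4.1) holds with $\alpha=1$ for some $c_1$, and this fixes the points $x_r$. Set
$$u_r':=u_1-\Lambda q,\qquad u_r:=u_0-a_rq,\qquad a_r:=\Lambda+\partial_{11}\chi(x_r)+K_1r^2,$$
with $K_1$ to be chosen. For small $r$ these elements belong to $W$.

We have $B(x_r',u_r')=\mu\Pi$ and
$$B(x_r,u_r)=\mu\Pi-D^2\chi(x_r)+(a_r-\Lambda)I.$$
The $(1,1)$ entry of this matrix is $K_1r^2$. The other entries of its first row are $O(r)$, because $e_1$ is an eigenvector of $D^2\chi(0)$. Its block on $e_1^\perp$ is at least the identity. Hence $B(x_r,u_r)\ge\frac12\Pi$ if $K_1$ is a sufficiently large constant.

Finally, (2.3) gives
$$\begin{aligned}N(y_r,u_r;x_r',u_r')[e_1]&=-\int_0^1(1-t)\big(\partial_{11}\chi(y_r+2tre_1)-\partial_{11}\chi(x_r)\big)\,dt+\tfrac12K_1r^2\\&=-\frac r3\,\partial_{111}\chi(0)+O(r^{3/2}).\end{aligned}$$
So (4.2) holds with $\alpha=1$, and Lemma 4.1 applies. □

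**Corollary 4.1.** *Let $n\ge2$, let $Z$ be bounded, and let $\psi$ be $C^\infty$ near $\overline Z$. Assume that the number of distinct eigenvalues of $D^2\psi$ is constant on $\overline Z$. Put*
$$L:=\{\langle b,\cdot\rangle-aq+t\psi:\ b\in\mathbb R^n,\ a\ge0,\ |t|\le1\}.$$
*Consider the continuous $L$-maximal monotone operators with smooth slope field. If*
$$D^3\psi(x)[e,e,e]=0\quad\text{for all }x\in Z\text{ and all eigenvectors }e\text{ of }D^2\psi(x),\tag{4.3}$$
*they are all Lipschitz continuous. Otherwise they are all $2/3$-Hölder continuous, and this exponent is optimal.*

*Proof.* If (4.3) fails, apply Theorem 3.2 with $\alpha=1$, and Theorem 4.2.

Assume (4.3). By Theorem 3.2 it suffices to verify $(D)$. Elements of $U-U$ are linear combinations of $\psi$ and $q$, so we need only consider $\chi=\psi$. By compactness and the assumption on the eigenvalues, distinct eigenvalues of $D^2\psi(x)$ differ by at least some $d>0$ independent of $x$.

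Given a unit vector $e$, put $\nu:=D^2\psi(x)[e]$. Let $e'$ be the projection of $e$ onto the eigenspace of an eigenvalue nearest to $\nu$. All other eigenvalues are at distance at least $d/2$ from $\nu$, so
$$|e-e'|\le\frac2d\,|D^2\psi(x)e-\nu e|.$$
The cubic form $D^3\psi(x)$ is uniformly bounded and vanishes at $e'$. This proves $(D)$. □

For a simple eigenvalue, (4.3) says that the eigenvalue is constant along the integral curves of its eigenvector. This is the analogue for Hessians of the condition that defines Dupin hypersurfaces [2].

**Example 4.1.** Let $\psi(x)=|x-x_0|$ with $x_0\notin\overline Z$. The eigenvectors of $D^2\psi$ are radial or orthogonal to the radius. The function $\psi$ is locally affine along the first kind and even along the second, so (4.3) holds and the exponent is $1$. For $\psi(x)=e^{x_1}$, the eigenvector $e_1$ violates (4.3), and the optimal exponent is $2/3$.

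**Remark 4.1.** We have not determined the optimal exponent for classes that satisfy neither $(D)$ nor the hypothesis of Theorem 4.2. For smooth slope fields it is at least $2/3$.

## 5. Quadratic classes that are not elliptic

Now let $\Psi=\{0\}$, and suppose that $\mathcal K$ contains a nonzero singular matrix $P$. This forces $n\ge2$. An example is the class of all concave quadratics. After scaling $P$ and rotating the coordinates, we may assume that
$$Pe_1=0,\qquad P[k]\ge k_2^2\quad\text{for all }k.$$
We write $A$ for the element $-\frac12A[\cdot]$ of $U$. Adding a large multiple of $P$ to $A$ relaxes the constraints between different translates of $\ker P$, but changes nothing within a translate.

### 5.1. Discontinuity almost everywhere

**Theorem 5.1.** *Let $L$ be quadratic and not elliptic. There is an $L$-maximal monotone operator with slope field $p(x)=-x$ that fails to be inner semicontinuous at almost every point of $Z$.*

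*Proof.* The pairs $(x,A)$ and $(x',A')$ are related exactly when $(A+A')[k]\ge2|k|^2$, where $k=x'-x$.

Choose a dense sequence $(z_j)$ in $Z$ with $P(z_i-z_j)\ne0$ for $i\ne j$. Choose $t_j>0$ so large that
$$t_jP[z_i-z_j]\ge2|z_i-z_j|^2\qquad(i<j),$$
and that the set
$$\{x:\ |x|\le j,\ t_jP[x-z_j]<|x-z_j|^2\}$$
has measure at most $2^{-j}$. This is possible because $z_j+\ker P$ is a null set.

By the Borel–Cantelli lemma, almost every $x\in Z$ lies in only finitely many of these sets and in none of the sets $z_j+\ker P$. For such $x$,
$$a(x):=\max\Big\{1,\ \sup_j\Big(2-t_j\frac{P[x-z_j]}{|x-z_j|^2}\Big)\Big\}<2.$$
The pairs $(z_j,t_jP)$ and $(x,a(x)I)$ form a monotone set. Let $\Gamma$ be a maximal monotone extension.

If $y\in Z\cap(z_j+\mathbb Re_1)$ and $y\ne z_j$, then every $A\in\Gamma(y)$ satisfies $A[e_1]\ge2$. Such points $y$ are dense in $Z$. Since $a(x)I\in\Gamma(x)$ and $a(x)<2$, inner semicontinuity fails at $x$. □

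"Almost every" cannot be replaced by "every", because a mapping with closed graph is continuous outside a meager set [9, Theorem 5.55].

### 5.2. Continuity without a modulus

**Theorem 5.2.** *Let $Z=\mathbb R^n$, and let $L$ be quadratic and not elliptic. For every modulus $\omega$ there is a continuous $L$-maximal monotone operator with slope field*
$$p(x)=-\big(2x_1+\pi^{-1}\sin\pi x_1\big)e_1$$
*that is not $\omega$-continuous.*

*Proof.* Put $\lambda(s):=2+\cos\pi s$. Let $\bar\lambda(s,s')$ be its mean between $s$ and $s'$, with $\bar\lambda(s,s)=\lambda(s)$. Then
$$N=\tfrac12(A+A')-\bar\lambda(x_1,x_1')\,e_1\otimes e_1,\qquad B=A-\lambda(x_1)\,e_1\otimes e_1.$$
Note that $1\le\lambda\le3$, $\lambda(\pm1)=1$ and $\bar\lambda(-1,1)=2$.

Define
$$\theta(t):=\min\big\{1,\sqrt{\omega(|t|)+|t|}\big\},\qquad\varrho(t):=\sup_{|s-s'|\le t}|\theta(s)-\theta(s')|.$$
Then $\varrho(t)\to0$ and $\theta(t)/\omega(t)\to\infty$ as $t\downarrow0$. Call a set $\Gamma$ *regular* if
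$$(x,A)\in\Gamma,\ h\perp e_1\quad\Longrightarrow\quad\big(x+h,\ A+\varrho(|h|)I\big)\in\Gamma.$$

*Step 1: an initial set.* For each $\eta\in(0,1)$ choose $t_\eta>0$ such that $\varrho(s)\le\eta+t_\eta s^2/8$ for all $s\ge0$. Let $\Gamma_0$ consist of the following pairs:

- $(x,aI)$ with $a\ge6$;
- $(x,aI)$ with $x_1=1$ and $a\ge2+\theta(x_2)$;
- $(x,aI+t_\eta P)$ with $x_1=-1$, $\eta\in(0,1)$ and $a\ge2-\theta(x_2)+\eta$.

This set is regular and its pairs are admissible. Pairs of the first kind are related to all pairs. Any two pairs with the same first coordinate $x_1$ are related.

For one pair of the second kind and one of the third, with scalar coefficients $a$ and $a'$,
$$N[k]=\tfrac12(a+a')|k|^2+\tfrac12t_\eta P[k]-8.$$
This is nonnegative if $|k|^2\ge8$. If $4\le|k|^2<8$, it is nonnegative because $\frac12(a+a')\ge2-t_\eta k_2^2/16$ and $P[k]\ge k_2^2$. So $\Gamma_0$ is monotone.

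*Step 2: a regular extension.* By Zorn's lemma, choose $\Gamma\supset\Gamma_0$ maximal among regular monotone sets of admissible pairs. Its sections are closed, since taking their closures preserves these properties. Let $\Gamma^\circ\supset\Gamma$ be the set of admissible pairs related to all of $\Gamma$. For $h\perp e_1$,
$$N\big(x+h,A+\varrho(|h|)I;\,x',A'\big)=N\big(x,A;\,x'-h,A'+\varrho(|h|)I\big),$$
and the two differences of base points agree. Hence $\Gamma^\circ$ is regular.

The set with sections $\frac12(\Gamma(x)+\Gamma^\circ(x))$ contains $\Gamma$, is regular, and consists of admissible pairs. It is also monotone. Indeed, if $A_1\in\Gamma(x)$, $A_2\in\Gamma^\circ(x)$, $A_1'\in\Gamma(x')$ and $A_2'\in\Gamma^\circ(x')$, then
$$N\Big(x,\frac{A_1+A_2}2;\,x',\frac{A_1'+A_2'}2\Big)=\tfrac12N(x,A_1;x',A_2')+\tfrac12N(x,A_2;x',A_1').$$
So this set equals $\Gamma$. Starting from an element of $\Gamma(x)$ and repeatedly taking midpoints with a given element of $\Gamma^\circ(x)$, we conclude that $\Gamma^\circ=\Gamma$. Thus $\Gamma$ is maximal among all monotone sets of admissible pairs.

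*Step 3: inner semicontinuity.* Regularity controls displacements orthogonal to $e_1$. Let $A\in\Gamma(x)$ and $y=x+se_1$ with $0<|s|\le1$. Take $(x',A')\in\Gamma$ with $x'\ne y$, and put
$$e:=\frac{x'-y}{|x'-y|},\qquad\gamma:=\langle e,e_1\rangle,\qquad N:=N(y,A;x',A').$$
If $\gamma^2\le|s|$, then $N[e]\ge-3|s|$.

Otherwise put $h:=s(e/\gamma-e_1)$. Then $h\perp e_1$, $|h|\le|s|^{1/2}$, and $x'+h-x$ is a multiple of $e$. The pair $(x'+h,A'+\varrho(|h|)I)$ belongs to $\Gamma$, so
$$\tfrac12(A+A')[e]+\tfrac12\varrho(|h|)\ge\bar\lambda(x_1,x_1')\,\gamma^2.$$
This follows from monotonicity if $x'+h\ne x$, and from admissibility if $x'+h=x$. Since $\lambda$ is $\pi$-Lipschitz, in both cases of the estimate on $\gamma$ we obtain
$$N[e]\ge-\tfrac12\varrho(|s|^{1/2})-3|s|.$$
With $\tau:=\varrho(|s|^{1/2})+6|s|$, the pair $(y,A+\tau I)$ is therefore related to all of $\Gamma$. It is also admissible, so it lies in $\Gamma$. Thus $\Gamma$ is inner semicontinuous everywhere. By Lemma 2.3(b), it is maximal monotone.

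*Step 4: the modulus.* Let $y=e_1+te_2$ and $A\in\Gamma(y)$. Compare $(y,A)$ with the pairs of the third kind over $y-2e_1$, and let $\eta\downarrow0$. This gives $A[e_1]\ge2+\theta(t)$. On the other hand, $2I\in\Gamma(e_1)$. Hence
$$\operatorname{dist}\big(2I,\Gamma(e_1+te_2)\big)\ge\theta(t),$$
and $\Gamma$ is not $\omega$-continuous. □

Theorems 3.1, 3.2, 5.1 and 5.2 together identify the quadratic classes to which the example of Burachik and Rubinov extends.

**Corollary 5.1.** *Let $Z=\mathbb R^n$, and let $L$ be a quadratic class as in Section 2. The following statements are equivalent.*

(a) *$L$ is elliptic.*

(b) *Every $L$-maximal monotone operator with smooth slope field is inner semicontinuous almost everywhere.*

(c) *There is a modulus $\omega$ such that every continuous $L$-maximal monotone operator with smooth slope field is $\omega$-continuous.*

(d) *Every continuous $L$-maximal monotone operator with slope field in $\mathcal R_2$ is Lipschitz continuous.*
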